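# On the Linear-Time Approximation Capability of Simple Evolutionary Algorithms for Scheduling on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized local search (RLS) and the (1+1)EA are known to find a $2k/(k+1)$-approximation of the minimum makespan of $n$ jobs on $k$ identical machines. For $k\ge3$ the known time bounds are pseudo-polynomial, and even for $k=2$ they are superlinear. We prove that both heuristics reach this ratio within $2^{O(k)}n$ generations in expectation, for arbitrary processing times and from every starting point. For fixed $k$ this is linear, which is optimal. With the makespan as fitness function, the factor $2^{O(k)}$ cannot be made subexponential, and for fixed $k$ no smaller ratio can be guaranteed in expected polynomial time. With a lexicographic fitness function, RLS needs only $O(kn\log k)$ generations in expectation.

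**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems: Sequencing and Scheduling

**General Terms:** Algorithms, Theory

**Keywords:** Evolutionary Algorithms, Running Time, Makespan, Plateaus

## 1. INTRODUCTION

Makespan minimization on identical machines is a standard test case for approximation methods. Graham [10] analyzed list scheduling on it in 1966, and Hochbaum and Shmoys [12] gave an approximation scheme in 1987. The ratio $2k/(k+1)$ for schedules that cannot be improved by moving single jobs goes back to Finn and Horowitz [8]. We ask how quickly a randomized search heuristic (RSH) without problem knowledge attains this ratio.

Witt [17] started the analysis of RSHs on this problem with two machines. He showed that RLS and the (1+1)EA find a $4/3$-approximation in $O(n^2)$ expected generations, and a $(4/3+\varepsilon)$-approximation in $O(n)$ for constant $\varepsilon>0$. He also showed that beating $4/3$ can take exponential time. Antipov, Buzdalov and Doerr [1] proved the bound $O(n\log w)$ for the (1+1)EA and the ratio $4/3$, where $w$ is the sum of the integral processing times. Further work on two machines treats parameterized running times [16], different speeds [18], dynamic instances [14] and artificial immune systems [3].

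Gunia [11] turned to a constant number $k$ of machines. He proved that both RSHs find a $2k/(k+1)$-approximation in $O(wn^{2k-2}/w_n)$ expected generations, where $w_n$ is the smallest processing time. For RLS on a lexicographic fitness function he obtained $O(wn/w_n)$. Both bounds can be exponential in the input length. His only worst-case bound that is free of the processing times concerns $k=3$, a third fitness function and the ratio $7+\varepsilon$. We know of no later improvement for $k\ge3$.

The lexicographic variant is close to selfish load balancing. There, Goldberg [9] bounds the convergence time of RLS in terms of the ratio of the weights, and Berenbrink, Kling, Liaw and Mehrabian [2] give tight bounds for unit weights. Even-Dar, Kesselman and Mansour [7] obtain weight-independent bounds when a migrating job chooses a least loaded machine.

We use the terminology of [11]. In the $k$-Partition-Problem, $n\ge2$ objects with real volumes $w_1\ge\dots\ge w_n>0$ and total volume $w$ are placed into $k\ge2$ bins. A search point $x\in\{1,\dots,k\}^n$ puts object $j$ into bin $x_j$, and $\ell_i=\ell_i(x)$ is the resulting volume of bin $i$. Gunia's three fitness functions are

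- $f(x)=\max_i\ell_i$, the makespan;
- $g(x)$, the vector of bin volumes in non-increasing order, compared lexicographically;
- $h(x)=\max_i\ell_i-\min_i\ell_i$.

Approximation ratios always refer to $f$.

*Definition 1.* [(1+1)EA] Start with a uniformly random $x$ and repeat the following generation.

1. Obtain $x'$ from $x$ by moving each object, independently with probability $1/n$, to a uniformly random other bin.
2. Set $x:=x'$ unless $x'$ has a larger fitness value than $x$.

*Definition 2.* [RLS] Proceed as in Definition 1, but in Step 1 move exactly one uniformly random object to a uniformly random other bin.

Our main result is an expected time of $2^{O(k)}n$ for the ratio $2k/(k+1)$. The table compares our upper bounds with the earlier ones.

| Setting | Earlier | This paper |
|---|---|---|
| Both RSHs on $f$, $k=2$ | $O(n^2)$ [17]; $O(n\log w)$ for the EA [1] | $O(n)$ |
| Both RSHs on $f$, constant $k\ge3$ | $O(wn^{2k-2}/w_n)$ [11] | $O(n)$ |
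| RLS on $g$ | $O(wn/w_n)$ for constant $k$ [11] | $O(kn\log k)$ for all $k$ |
| RLS on $h$, $k=3$ | ratio $7+\varepsilon$ in $O(n^2\log n)$ [11] | ratio $3/2$ in $O(n)$ |

The obstacle for $k\ge3$ was identified in [11]. The function $f$ ignores everything below the makespan, so a bin that has just lost an object may be refilled before the other full bins lose one. Our analysis looks backward from a fixed moment. We show that, with a probability depending only on $k$, a bin that is fullest at this moment has lost an object too recently for the loss to have been made up. Small objects count as recent for a shorter time than larger ones, and this makes the individual volumes cancel.

Section 2 develops this method and proves the main theorem. Section 3 treats $g$ and the lower bounds, and Section 4 lists open questions.

## 2. DEFINITIONS AND METHODOLOGY

Let OPT be the minimum of $f$, and let $T:=\frac{2k}{k+1}\mathrm{OPT}$ be our target. We have

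$$w\le\frac{k+1}{2}\,T\qquad\text{and}\qquad w_1\le\mathrm{OPT}\le\frac34\,T.\tag{1}$$

At most $k$ objects have volume above $3T/8$, since no two of them share a bin in an optimal solution.

**Lemma 1.** *If $f(x)>T$, then an emptiest bin has volume below $T/2$, and at least $(k-1)/9$ bins have volume at most $9T/16$.*

*Proof.* Remove a fullest bin. By (1), the other $k-1$ bins have total volume below $(k-1)T/2$. This gives the first claim. It also shows that fewer than $8(k-1)/9$ of them exceed $9T/16$. □

We need only two properties of the selection step. A move of a single object $j$ from bin $i$ to bin $b$ is *balancing* if $\ell_b+w_j<\ell_i$.

*Definition 3.* [Admissible] RLS or the (1+1)EA, together with a fitness function, is admissible if it never accepts an increase of $f$ and accepts every balancing move.

After a balancing move, both new volumes lie strictly between the two old ones. Hence both RSHs are admissible on $f$ and on $g$.

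RLS is admissible on $h$ as well. To see this, suppose that moving $j$ from $i$ to $b$ increases $f$, so that $\ell_b+w_j>f(x)$. If some bin other than $b$ is emptiest, the minimum does not grow and $h$ increases. Otherwise
$$h(x')\ge(\ell_b+w_j)-(\ell_i-w_j)>w_j>f(x)-\ell_b=h(x).$$

It is convenient to generate the mutations in continuous time and independently of the current search point.

*Definition 4.* [Proposal] A proposal $\pi$ is a partial map from objects to bins. It *touches* the objects in its domain. Applied to $x$, it creates the offspring in which every touched object $j$ lies in bin $\pi(j)$ and all other objects stay in place.

Each proposal $\pi$ arrives according to an independent Poisson process of rate $\nu(\pi)$, and each arrival is followed by selection.

For RLS, every proposal touching exactly one object has rate $1/(k-1)$, and all others have rate $0$. Ignoring the arrivals that change nothing, we obtain exactly RLS.

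For the (1+1)EA, the total rate is $n$. An arriving proposal touches each object independently with probability $k/((k-1)n)\le1$ and sends it to a uniformly random one of the $k$ bins. This is exactly the mutation of Definition 1.

In both cases the following holds.

- **(P1)** The total rate is at most $2n$.
- **(P2)** For all $j$ and $b$, the proposals with $\pi(j)=b$ have total rate $1/(k-1)$. So each object is touched at a rate between $1$ and $2$.
- **(P3)** For all $x$, $j$ and $b\ne x_j$, the proposals whose only effect on $x$ is to move $j$ to $b$ have total rate at least $1/(3(k-1))$.

Property (P3) uses $(1-1/n)^{n-1}\ge1/3$. By (P1) and optional stopping, the expected number of generations up to a stopping time is at most $2n$ times the expectation of that time.

The next lemma is a form of the rising sun lemma of Riesz [15].

**Lemma 2.** *Let $\lambda$ be a measure on $\mathbb R$ consisting of finitely many atoms, and let $c>0$. The set of all $t$ such that $\lambda([s,t])>c(t-s)$ for some $s\le t$ has Lebesgue measure at most $\lambda(\mathbb R)/c$.*

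*Proof.* Regard the atoms as work arriving at a server that runs at speed $c$ whenever it has work. At each $t$ in the set, the server is busy. Its total busy time is $\lambda(\mathbb R)/c$. □

We divide a run into phases. At the start of a phase we choose the unit of volume so that the current makespan is $1$, and we assume $T<1$. For an admissible RSH, all bin volumes then remain at most $1$. As in [17] and [11], we first arrange a few large objects and then keep them in place.

*Definition 5.* [Slack, crowding] An object is *large* if its volume exceeds $3/8$, and *small* otherwise. The *slack* $\sigma_i$ of bin $i$ is $1$ minus the total volume of its large objects. Let $\eta:=1/(8k)$. The *crowding* of $x$ is the largest $m\in\{0,\dots,k\}$ such that at least $m$ bins have slack below $m\eta$. A search point of crowding $0$ is *spread*.

There are at most $k$ large objects, and at most two of them in any bin. By (1), a bin with at most one large object has slack above $1/4$. In a spread search point, the $m$-th smallest slack is at least $m\eta$ for every $m$. Hence

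$$\sigma_i\ge\eta\ \text{ for all } i,\qquad\prod_{i=1}^k\sigma_i\ge k!\,\eta^k\ge(8e)^{-k}\ge2^{-5k}.\tag{2}$$

**Lemma 3.** *Let an admissible RSH start with makespan $1>T$. There is a stopping time $t^*$ with $\mathrm E(t^*)\le k+1$ such that, with probability at least $2^{-12k}$, the search point at time $t^*$ is spread or satisfies $f\le T$.*

*Proof.* We may assume that a large object exists. Call the arrival of a proposal that touches a large object a *trial*. By (P2), trials occur at a fixed rate between $1$ and $2k$. Slacks change only in trials. We stop as soon as the search point is spread or $f\le T$, and after $k+1$ trials at the latest. Thus $\mathrm E(t^*)\le k+1$.

Consider a trial in a search point with $f>T$ and crowding $m\ge1$. By the maximality of $m$, exactly $m$ bins have slack below $m\eta$. We call them *tight*. Each holds two large objects, and the smaller of these has volume at most $1/2$. If this object moves to another bin, its old bin gets slack above $1/4>k\eta$. For every $r\ge m$, the number of bins with slack below $r\eta$ therefore does not grow, and neither does the crowding.

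Call a bin *roomy* if its volume is at most $1/2-m\eta$. If the object moves to a roomy bin, that bin ends with volume at most $1-m\eta$. The move is then balancing, and the crowding strictly decreases.

*Case $m\ge2$.* We call the trial *favorable* if its effect is such a move to a roomy bin. If there are $q$ roomy bins, (1) yields
$$\frac{k+1}{2}>w\ge m(1-m\eta)+(k-m-q)\Big(\frac12-m\eta\Big)\ge\frac{k+m-q}{2}-\frac m8.$$
So $q>3m/4-1\ge m/4$. By (P3), the trial is favorable with probability at least
$$\frac{mq}{3(k-1)\cdot2k}\ge\frac{m^2}{24k^2}.$$

*Case $m=1$.* Let $i$ be the tight bin, $j$ its smaller large object, and $b$ an emptiest bin. We call the trial favorable if its effect is to move $j$ to $b$. This has probability at least $1/(24k^2)$. If $b$ is roomy, the result is spread.

Otherwise every bin has volume above $1/2-\eta$, and Lemma 1 gives $T>1-2\eta\ge7/8$. Each bin other than $i$ has volume below
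$$\frac{k+1}{2}-(1-\eta)-(k-2)\Big(\frac12-\eta\Big)=\frac12+(k-1)\eta<\frac58.$$
Hence $\ell_i>T$. The move is balancing because $\ell_b+w_j<T/2+\ell_i/2<\ell_i$. Afterwards all bins except $b$ have volume below $5/8$. If $w_j\le T/2$, then $f\le T$ has been reached.

If $w_j>T/2$ and the result is not spread, the crowding is $1$ and the tight bin is $b$. This bin contains a large object that was there before the move, and this object has volume below $T/2$. By what we have just shown, one more favorable trial gives a spread search point or $f\le T$.

Along favorable trials the crowding therefore decreases strictly, except that the value $1$ may occur twice. At most $k+1$ such trials are needed. By induction on the crowding, all trials up to $t^*$ are favorable with probability at least
$$\frac1{24k^2}\prod_{m=1}^k\frac{m^2}{24k^2}\ge\frac{(24e^2)^{-k}}{24k^2}\ge2^{-12k}.\qquad\square$$

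We now show that the small objects lower the makespan at a speed that does not depend on their sizes. Put $F(x):=f(x)$ if $f(x)>T$, and $F(x):=0$ otherwise.

**Lemma 4.** *Let $T<1$, and let an admissible RSH start in a spread search point with $f\le1$. After time $\tau:=1/100$, the expected value of $F$ is at most $1-2^{-26k}$.*

*Proof.* Let $L(s)$ be the makespan at time $s$, and $L(s-)$ its value just before $s$. Let $\sigma_i$ denote the initial slacks, and put $\theta:=\eta/2\le1/32$. Call a time $t$ *steep* if $L(s-)-L(t)>t-s$ for some $s\in(0,t]$. We claim that for each fixed $t\in[\tau/2,\tau]$,

$$\mathrm{Prob}\big(t\text{ is steep, or }L(t)\le\max\{T,1-\theta\}\big)\ge p:=2^{-21k}.\tag{3}$$

The *window* of a large object is $(0,t]$. The window of a small object $j$ is $(t-\tau w_j,t]$, a subset of $(0,t]$. An arrival in $(0,t]$ is *special* if it touches some object during that object's window, and *ordinary* otherwise. This distinction does not depend on the search point, so the two kinds form independent Poisson processes. By (P2) and (1), the expected number of special arrivals is
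$$\Lambda\le2\tau(k+w)\le4\tau k.$$
In particular, $e^{-\Lambda}\ge2^{-k}$.

*Ordinary arrivals.* The volume that $\pi$ *offers* to bin $i$ is the sum of all $w_j$ with $\pi(j)=i$. It bounds the resulting increase of $\ell_i$. Let $A$ be the event that, for every bin $i$ and every $s\in[0,t]$, the ordinary arrivals in $[s,t]$ offer to bin $i$ a total volume of at most $3(t-s)$. We show that $\mathrm{Prob}(A)\ge2^{-k}$.

Extend the process of all arrivals to the whole time axis, and let the measure $\lambda_i$ record the volume offered to bin $i$. By (P2) and (1), its mean per unit of time is $w/(k-1)\le3/2$. Let $\beta$ be the probability that $\lambda_i([s,u])>3(u-s)$ for some $s\in[u-\tau,u]$. By stationarity, $\beta$ does not depend on $u$. Apply Lemma 2 with $c=3$ to the restriction of $\lambda_i$ to $[-\tau,N]$ and take expectations. This gives $\beta N\le(N+\tau)/2$ for all $N>0$, so $\beta\le1/2$.

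For $u=t$, the $k$ complementary events thus have probability at least $1/2$ each, and together they imply $A$. They are decreasing, that is, preserved when arrivals are deleted. By the Harris–FKG inequality, decreasing events of a Poisson process are positively correlated [13, Chapter 20]. Hence $\mathrm{Prob}(A)\ge2^{-k}$.

*Special arrivals.* Fix the ordinary arrivals. A *relief of bin $i$* is an arrival whose only effect is to move a small object, during its window, from bin $i$ to a bin of volume at most $9/16$, at a moment when $\ell_i>15/16$. Every relief is special. It is also balancing, since $9/16+3/8=15/16$.

Let $\rho_i(s)$ be the total rate of reliefs of bin $i$ in the search point just before time $s$. Put $a_i:=\tau\sigma_i/54$. Let $R$ be the event that both of the following hold.

- **(R1)** Every special arrival is a relief.
- **(R2)** Every bin $i$ with $\int_0^t\rho_i(s)\,ds\ge a_i$ is relieved at least once.

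To bound the probability of $R$, let $Q$ be the law of the process in which reliefs occur at their usual rates and no other special arrivals occur. By the standard time-change construction [6, Chapter 6], $Q$ can be generated from $k$ independent unit-rate Poisson clocks. Clock $i$ advances at speed $\rho_i(s)$. When it rings, a relief of bin $i$ is drawn with probability proportional to its rate. If every clock $i$ has its first ring before its internal time $a_i$, then (R2) holds. So (R2) has $Q$-probability at least $\prod_i(1-e^{-a_i})$.

Now take a timed sequence of special arrivals $\pi_1,\dots,\pi_r$ that satisfies (R1). Its density under the true law is $e^{-\Lambda}\prod_u\nu(\pi_u)$. Its density under $Q$ is
$$\exp\Big(-\int_0^t\sum_i\rho_i(s)\,ds\Big)\prod_u\nu(\pi_u)\le\prod_u\nu(\pi_u).$$
Every set of such sequences therefore has true probability at least $e^{-\Lambda}$ times its $Q$-probability. We have $1-e^{-a_i}\ge a_i/2\ge2^{-14}\sigma_i$. With (2), the conditional probability of $R$ is at least
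$$e^{-\Lambda}\prod_i(1-e^{-a_i})\ge2^{-k}\cdot2^{-14k}\cdot2^{-5k}.$$
This holds for every choice of the ordinary arrivals, so $\mathrm{Prob}(A\cap R)\ge p$.

*Proof of (3).* Assume $A$, $R$ and $L(t)>\max\{T,1-\theta\}$. In particular, $L(t)>31/32$. Let $i$ be a fullest bin at time $t$. We show that $t$ is steep.

Bin $i$ never receives an object through a relief. Otherwise its volume after the last such relief would be at most $15/16$. By $A$, its volume at time $t$ would then be at most $15/16+3\tau<31/32$.

So bin $i$ grows only through ordinary arrivals. By $A$, its volume is at least $L(t)-3\tau>15/16$ throughout $[0,t]$. During this interval the makespan exceeds $T$. By Lemma 1, there are thus always at least $(k-1)/9$ bins of volume at most $9/16$.

By (R1), no large object moves. At time $t$, the small objects in bin $i$ therefore have total volume
$$L(t)-(1-\sigma_i)>\sigma_i-\theta\ge\sigma_i/2.$$
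Each of these objects has been in bin $i$ during its entire window, because ordinary arrivals do not touch it then and reliefs bring nothing to bin $i$. By (P3), it contributes at least $1/27$ to $\rho_i$ throughout its window. Summing the window lengths $\tau w_j$ gives
$$\int_0^t\rho_i(s)\,ds\ge\frac{\tau}{27}\cdot\frac{\sigma_i}{2}=a_i.$$

By (R2), a relief removes some object $j$ from bin $i$ at a time $s$ in the window of $j$. This means $w_j>100(t-s)$. Using $A$ once more,
$$L(t)\le L(s-)-w_j+3(t-s)<L(s-)-(t-s).$$
So $t$ is steep, and (3) follows.

*Summing over time.* Let $G$ be the event $L(\tau)\le\max\{T,1-\theta\}$. On $G$, the final value of $F$ is at most $1-\theta$. If $\mathrm{Prob}(G)\ge p/2$, then $\mathrm E(1-F)\ge\theta p/2=p/(32k)$.

Otherwise, since $L$ is non-increasing, (3) shows that every $t\in[\tau/2,\tau]$ is steep with probability at least $p/2$. Apply Lemma 2 with $c=1$ to the downward jumps of $L$. The steep times have measure at most $L(0)-L(\tau)$. Hence
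$$\mathrm E(1-F)\ge\mathrm E\big(L(0)-L(\tau)\big)\ge\frac\tau2\cdot\frac p2=\frac p{400}.$$
For $k\ge2$, both bounds are at least $2^{-5k}p=2^{-26k}$. □

**Theorem 1.** *On every instance of the $k$-Partition-Problem and from every initial search point, an admissible RSH finds a $2k/(k+1)$-approximation within $2^{O(k)}n$ generations in expectation. This applies to RLS and the (1+1)EA on $f$ and on $g$, and to RLS on $h$.*

*Proof.* A phase starts in a search point with $f>T$ and runs until the stopping time of Lemma 3. If the search point is then spread and still has $f>T$, the phase continues for time $\tau$. Given the past, a phase has expected length at most $k+2$. By Lemmas 3 and 4, it multiplies $F$ in expectation by at most $1-\delta$, where $\delta:=2^{-38k}$. This statement does not depend on the unit of volume.

Initially $F\le w\le kT$, and $F>T$ holds until the target is reached. By Markov's inequality, more than $r$ phases are needed with probability at most $\min\{1,k(1-\delta)^r\}$. Summing over $r\ge0$ bounds the expected number of phases by $(2+\ln k)/\delta$. With (P1), the expected number of generations is at most
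$$2n\,(k+2)(2+\ln k)\,2^{38k}.\qquad\square$$

We have made no attempt to optimize the constant in the exponent.

## 3. WORST-CASE ANALYSIS

Gunia introduced $g$ to suppress the random walk among the bins below the makespan. For constant $k$, Theorem 1 shows that this walk costs at most a constant factor in the worst case. For growing $k$, the next two theorems separate $g$ from $f$ exponentially.

We use the multiplicative drift theorem [4]. If a process $X_t$ with values in $\{0\}\cup[a,\infty)$, $a>0$, decreases in every step by at least $\delta X_t$ in conditional expectation, then from $X_0\ge a$ it reaches $0$ within $(1+\ln(X_0/a))/\delta$ expected steps.

**Theorem 2.** *For all $k\ge2$, on every instance and from every initial search point, RLS working on $g$ finds a $2k/(k+1)$-approximation within $O(kn\log k)$ generations in expectation.*

*Proof.* Scale the volumes so that $T=1$. Define the deficits $d_b:=\max\{0,1/2-\ell_b\}$ and their sum $\Delta\le k/2$. By (1),

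$$\sum_b\max\{0,\ell_b-1/2\}=\Delta+w-\frac k2\le\Delta+\frac12.\tag{4}$$

RLS accepts a move of $j$ from $i$ to $b$ exactly if $\ell_b+w_j\le\ell_i$. The two new volumes then lie between the old ones and have the same sum. By convexity, $\Delta$ never increases.

Suppose that $f>1$. Let $i$ be a fullest bin, and let $J$ consist of all its objects except one largest. By (1), $J$ has total volume above $1/4$. Each $j\in J$ has $w_j\le\ell_i/2$. Moving $j$ to a bin $b$ with $d_b>0$ is therefore accepted, leaves bin $i$ above $1/2$, and reduces $\Delta$ by $\min\{w_j,d_b\}$. Since
$$\sum_{j\in J}\min\{w_j,d_b\}\ge\min\{1/4,d_b\}\ge d_b/2,$$
the expected decrease of $\Delta$ in one generation is at least $\Delta/(2kn)$.

Both $f$ and $\Delta$ are monotone. For $0<a\le a'$, multiplicative drift thus bounds the expected number of generations with $f>1$ and $\Delta\in[a,a']$ by $2kn(1+\ln(a'/a))$. We apply this to $[1/16,k/2]$. If $\alpha:=w_1-1/2$ is positive, we also apply it to $[\alpha,k\alpha]$. This accounts for $O(kn\log k)$ generations.

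In every remaining generation with $f>1$ we have $\Delta<1/16$. By (4), $\ell_i<17/16$ and all other bins have volume below $9/16$. There are two cases.

First, suppose that all objects in $J$ have volume at most $1/8$. Every move of such an object is accepted and lowers $f$ by its volume. So $f$ decreases by at least $1/(4n)$ in expectation. As $f<17/16$, this case occurs at most $17n/4$ times in expectation.

Second, suppose that some $j\in J$ has $w_j>1/8$. We claim that moving $j$ to an emptiest bin $b$ reaches the target. By Lemma 1, $d_b>0$, so the move is accepted. It brings bin $i$ below $1$. If $w_j\le1/2$, then bin $b$ also stays below $1$.

If $w_j>1/2$, then $\alpha>0$ and bin $i$ holds two objects of volume above $1/2$. The left side of (4) is then at least $1/2+\alpha$, whether object $1$ lies in bin $i$ or elsewhere. Hence $\Delta\ge\alpha$. Since we have excluded $[\alpha,k\alpha]$, we get $\Delta>k\alpha$ and $d_b>\alpha$. Thus $\ell_b+w_j<1/2-\alpha+w_1=1$, which proves the claim.

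This move has probability at least $1/(kn)$. So the second case occurs at most $kn$ times in expectation. □

All lower bounds below hold for uniformly random initialization.

**Theorem 3.**

*(a) For all $n\ge k\ge2$ there is an instance on which, for each of $f$, $g$ and $h$, the expected time to find a $2k/(k+1)$-approximation is at least $n/4$ for the (1+1)EA and at least $(k-1)n/4$ for RLS.*

*(b) Let $n=k\ge20$ and let all volumes be $1$. Either RSH working on $f$ finds a $2k/(k+1)$-approximation within $t$ generations with probability at most $(3t+2)2^{-k/20}$.*

*Proof.* (a) Take $k$ objects of volume $1$ and $n-k$ objects of total volume below $1/k$. Then $T<2$, so the unit objects must end up in distinct bins. Initially this fails with probability $1-k!/k^k\ge1/2$.

The (1+1)EA must then move one of two given objects, which has probability at most $2/n$ per generation. RLS can complete the separation only by moving one of two unit objects that share a bin into the only bin without a unit object. This has probability at most $2/((k-1)n)$ per generation.

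(b) Let $Z$ be the number of empty bins and $Z'$ its value one generation later. Since $T<2$, the target is $Z=0$, and this state is never left. Let $U$ be the number of objects that the mutation sends to empty bins. Then $Z-Z'\le U$, and for both RSHs $\mathrm E(2^U)\le e^{Z/(k-1)}$.

Suppose that $1\le Z\le k/20$. At least $k-2Z$ bins hold exactly one object. A single move from one such bin to another is accepted, because $f\ge2$. It gives $U=0$ and $Z'=Z+1$. These moves have total probability at least
$$\frac{(k-2Z)(k-2Z-1)}{3k(k-1)}\ge\frac14.$$
Hence $\mathrm E(2^{Z-Z'})\le e^{1/19}-1/8<1$. If instead $Z>k/20$, then $\mathrm E(2^{-Z'})\le e\cdot2^{-k/20}$. So $\mathrm E(2^{-Z})$ grows by at most $3\cdot2^{-k/20}$ per generation.

Initially $\mathrm E(Z)=k(1-1/k)^k\ge k/4$, and relocating one object changes $Z$ by at most $1$. The bounded differences inequality (see [5]) gives $\mathrm{Prob}(Z\le k/20)\le e^{-2k/25}\le2^{-k/20}$. So $\mathrm E(2^{-Z})\le2\cdot2^{-k/20}$ at the start. The claim follows from $\mathrm{Prob}(Z=0)\le\mathrm E(2^{-Z})$. □

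Let $c(k)$ be the smallest number such that $c(k)\,n$ bounds the expected time on $f$ for all instances with $k$ bins. Theorems 1 and 3 show that $c(k)=2^{\Theta(k)}$ for both RSHs.

It remains to consider the ratio. Its optimality is known for $k=2$ [17] and for RLS on $g$ [11]. We extend Witt's instance to both RSHs on $f$ and to every fixed $k$.

**Theorem 4.** *Fix $k\ge2$ and $\varepsilon>0$. For all large $n$ there is an instance on which either RSH working on $f$, with probability $\Omega(1)$, needs $2^{\Omega(n)}$ generations to find a $(2k/(k+1)-\varepsilon)$-approximation.*

*Proof.* Let $\gamma\in(0,1/8]$ be a constant. Take two objects of volume $1$ and $n-2$ equal *grains* of total volume $(k-1)(1+4\gamma)$. Separating the unit objects and adding the grains greedily shows that $\mathrm{OPT}\le(k+1)/k+4\gamma$ for large $n$. Choose $\gamma$ so small that makespan $2$ misses the required ratio. It then suffices to keep both unit objects in bin $1$.

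Let $t_0:=\lceil3n\ln(4k/\gamma)\rceil$. We condition on the event that both unit objects start in bin $1$ and are not mutated in the first $t_0$ generations. Its probability is at least $k^{-2}(1-2/n)^{t_0}=\Omega(1)$.

Consider an auxiliary process driven by the same random choices. It accepts an offspring exactly if no unit object moves and the number of grains in bin $1$ does not grow. Each grain in bin $1$ is the only object to move with probability at least $1/(3n)$. After $t_0$ generations, the expected grain volume in bin $1$ is therefore at most $2k(1-1/(3n))^{t_0}\le\gamma/2$. With probability at least $1/2$, it is at most $\gamma$ from then on.

The law of the auxiliary process is invariant under permuting the labels $2,\dots,k$ separately for each grain. At any fixed time, given the contents of bin $1$, the other grains are thus independent and uniform on bins $2,\dots,k$. By Hoeffding's inequality (see [5]), all these bins are within $\gamma$ of their average volume, except with probability $e^{-\Omega(n)}$. Also, a mutation moves grains of total volume at least $\gamma$ only with probability $e^{-\Omega(n)}$.

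By a union bound, the following all hold with probability $1/2-o(1)$ for the first $2^{cn}$ generations, where $c>0$ is a small constant.

1. Every mutation moves grains of total volume below $\gamma$.
2. Bins $2,\dots,k$ have volume at most $1+5\gamma$.
3. From time $t_0$ on, these bins have volume at least $1+2\gamma$, and bin $1$ has volume at most $2+\gamma$.

Under these conditions the RSH agrees with the auxiliary process, by induction over the generations. If no unit object moves, bins $2,\dots,k$ of the offspring stay below $1+6\gamma<2$, so bin $1$ alone decides acceptance. A unit object can move only after time $t_0$. Its new bin then has volume above $1+(1+2\gamma)-\gamma=2+\gamma$, and the offspring is rejected. □

## 4. CONCLUSIONS

For every fixed number of identical machines, RLS and the (1+1)EA working on the makespan reach the ratio $2k/(k+1)$ in worst-case expected time $\Theta(n)$. No smaller ratio can be guaranteed in expected polynomial time. The best factor in front of $n$ is $2^{\Theta(k)}$, and for RLS the lexicographic fitness function reduces it to $O(k\log k)$.

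Three questions remain open. For RLS on $g$, our upper and lower bounds differ by a factor of $\log k$. For the (1+1)EA on $g$, we do not know whether the dependence on $k$ is polynomial. Finally, the exponential lower bound on $f$ uses $n=k$, so a better dependence on $k$ may be possible when $n$ is much larger than $k$.
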